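# Optimal Time Scale Generation in Atomic Clock Ensembles with Clock Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time scale has to outlive its clocks. We determine its best possible long-term stability for the continuous-time $n$th-order Gaussian clock model with known noise levels. Clocks enter and leave according to a stationary ergodic roster of finite mean size, and each incoming clock has a completely unknown initial state. The least worst-case mean squared error at time $T$, over all algorithms, grows like $DT^{2n-1}$ up to an explicit factor. The coefficient $D\in(0,\infty]$ is the least energy per unit time of a partition of unity subordinate to the service intervals, and a real-time Kalman filter attains it.

We then consider $m$ identical clocks with white frequency noise and noiseless comparisons. If service lives are bounded, evenly staggered replacement is optimal for $n=2$, and for $n=3$ under one inequality between the noise levels. We give the optimum in closed form. If lifetimes are independent, identically distributed and nonlattice with finite mean, then $D$ is finite if and only if $m\ge 2n-1$. For exponential lifetimes and $2\le m<2n-2$, the error of the best time scale has a non-Gaussian stable limit.

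## I. Introduction

An ensemble time scale is computed from comparisons between atomic clocks. The clocks are usually described by integrated white noises and combined by a Kalman filter [1], [2]. Comparisons do not reveal an error common to all clocks, so the system is undetectable and the error of the time scale grows without bound. The basic question is how slowly it can be made to grow.

Yan, Kawaguchi, Yano, Hanado and Ishizaki [3] asked whether the conventional Kalman filter leaves room for improvement. They embedded it in a family of structured filters and showed that it is the best member for identical clocks with symmetric initial errors. Ishizaki et al. [4] proved that, for unequal second-order clocks, it selects the ensemble weights with the best long-term Allan variance. Dey et al. [5] treated mixtures of cesium clocks and masers. In all of these results the same clocks run forever.

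Real clocks are replaced, and operational algorithms provide for this [6]. A new clock is calibrated against the older ones, and the calibration error remains after they are gone. This effect is familiar for time scales [7] and for merged satellite records [8]. Lower bounds under agent replacement are also known for average consensus [9], where each agent knows its own value and errors stay bounded. To our knowledge, the stability limit of a time scale under continual replacement has not been determined.

We determine it for the Gaussian model, with known noise levels and completely unknown states of incoming clocks. The results involve an integer $r\ge1$, defined in Section II. For clocks with white frequency noise, $r=n-1$ without measurement noise and $r=n$ with it.

- Theorem 1 gives the exact long-term limit for every stationary ergodic roster of finite mean size. The clocks may be unequal, and the competing algorithms may be nonlinear and use future data.
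- Theorem 2 optimizes the replacement schedule as well. It covers identical clocks with bounded service life and $r\le2$, under one inequality between the noise levels when $r=2$.
- Theorem 3 shows that $2r+1$ identical clocks are necessary and sufficient for a finite coefficient under independent nonlattice renewal failures. It also gives the limit for large ensembles.
- Theorem 4 gives the exact growth rate and limit law below this threshold, for exponential lifetimes.

Several ingredients are classical. The filter is a diffuse Kalman filter [10], and the superadditive argument follows stochastic homogenization [11]. For $r=1$ the energy is that of the shear-lag model of a fibre bundle [12]. Theorem 2 is akin to the optimality of equidistant nodes in periodic quadrature [13], and Theorem 4 to limit theorems for chains of heavy-tailed resistors [14].

**Notation.** $H^r(B)$ is the Sobolev space on an interval $B$. A function is *flat* at a point if it vanishes there together with its first $r-1$ derivatives, and $H_0^r(B)$ consists of the functions flat at both ends. We write $\mathbb E$ and $\mathbb V$ for mean and variance given the roster, and $\mathbf E$ and $\mathbf P$ for mean and probability over the roster. The letter $C$ denotes constants that may change from line to line.

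## II. Preliminaries and Problem

Let $n\ge2$. A *roster* is a locally finite family of bounded open service intervals $I_j=(a_j,b_j)$ covering $\mathbb R$, together with noise levels $q_{j0},\dots,q_{jn}\ge0$. We assume that $0$ is not an endpoint, which holds almost surely for a stationary roster. For $t\in I_j$ with $t\ge0$, the time deviation of clock $j$ is

$$
x_j(t)=p_j(t)+\sum_{k=1}^n q_{jk}\int_{\max(a_j,0)}^t\frac{(t-s)^{k-1}}{(k-1)!}\,dB_{jk}(s). \tag{1}
$$

The $B_{jk}$ are standard Brownian motions, independent of each other and of the roster. Sampling (1) gives the clock dynamics of [3].

The polynomial $p_j$ has degree less than $n$ and represents the initial phase, frequency, drift and so on. Clocks in service at time $0$ are calibrated, so $p_j=0$ if $a_j<0$. The initial states of the later clocks form an unknown parameter $\theta$.

Put $dy_j=x_j\,dt+q_{j0}\,dB_{j0}$, where $q_{j0}$ is the level of measurement noise. Only the differences $dy_i-dy_j$ on $I_i\cap I_j\cap(0,\infty)$ are measured. We assume throughout that, for some $r\in\{1,\dots,n\}$,

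$$
q_{j,n-r}>0,\qquad q_{jk}=0\quad(k<n-r)\qquad\text{for all }j.
$$

An *algorithm* outputs a corrected weighted mean of the clocks in service. Its error, called atomic time in [3], is

$$
\mathrm{TA}(t)=\sum_{j:\,t\in I_j}\beta_j(t)x_j(t)-\hat z(t),\qquad\sum_{j:\,t\in I_j}\beta_j(t)=1.
$$

Here $\beta_j(t)$ and $\hat z(t)$ are arbitrary measurable functions of the roster and of the measurements up to some finite horizon. The algorithm is *real-time* if it uses only the roster and the measurements up to $t$.

Fix finitely many distinct $s_i\in(0,1]$ and nonzero numbers $c_i$. Put $t_i=s_iT$ and

$$
\Lambda_T=\sum_ic_i\,\mathrm{TA}(t_i),\qquad G(s)=\sum_ic_i\frac{(s_i-s)_+^{n-1}}{(n-1)!},\qquad g(t)=T^{n-1}G(t/T).
$$

This covers $\mathrm{TA}(T)$ itself and the differences that define the Allan and Hadamard variances.

*Problem:* Find the behavior as $T\to\infty$ of

$$
R_T=\inf_{\text{algorithms}}\ \sup_\theta\ \mathbb E[\Lambda_T^2].
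$$

Find a real-time algorithm that attains it, and determine how it depends on the replacement of clocks.

## III. Proposed Time Scale

*1) Weightings.* For a family of functions $w=(w_j)$ on a bounded open interval $B$, define the energy

$$
\mathcal E_B(w)=\sum_j\sum_{l=0}^r q_{j,n-l}^2\int_B|w_j^{(l)}|^2 .
$$

A *weighting* on $B$ is a family $\psi_j\in H^r(B)$ with $\psi_j=0$ outside $I_j$ and $\sum_j\psi_j=1$. Let $N(B)$ be the least energy of a weighting on $B$. By restriction, $N$ is superadditive over disjoint subintervals.

Call a weighting on $(0,T)$ *smooth* if each $\psi_j$ belongs to $C^\infty[0,T]$ and has support inside $I_j$. A smooth weighting $\chi$ exists because the $I_j$ form an open cover. In particular, $N$ is finite.

If $T$ is not an endpoint, smooth weightings are dense among all weightings. Indeed, approximate each $\psi_j$ by a smooth $\tilde\psi_j$ supported in $I_j$, and take $\tilde\psi_j+\chi_j(1-\sum_i\tilde\psi_i)$.

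*2) Linear algorithms.* Fix a horizon $T'\ge\max_i t_i$. A *splitting* of $\sum_ic_i\delta_{t_i}$ is a family of measures

$$
\mu_j=\sum_i\gamma_{ij}\delta_{t_i}+\varphi_j(t)\,dt,\qquad\varphi_j\in L^2,\qquad\sum_j\mu_j=\sum_ic_i\delta_{t_i},
$$

with $\mu_j$ carried by $I_j\cap(0,T']$. Its *error* is

$$
\epsilon=\sum_{i,j}\gamma_{ij}x_j(t_i)+\sum_j\int\varphi_j\,dy_j .
$$

Since $\sum_j\varphi_j=0$, the last sum is a function of the measurements. Thus $\epsilon$ is the value of $\Lambda_T$ for a linear algorithm.

*3) Unbiased algorithms.* A splitting is *unbiased* if $\mathbb E[\epsilon]=0$ for all $\theta$. This means that $\mu_j$ annihilates polynomials of degree less than $n$ whenever $a_j>0$. For $s>0$ put

$$
w_j(s)=\int\frac{(t-s)_+^{n-1}}{(n-1)!}\,\mu_j(dt).
$$

Then $\sum_jw_j=g$, and unbiasedness gives $w_j=0$ outside $I_j$. Between the points $t_i$ we have $w_j\in H^n$ and $(-1)^nw_j^{(n)}=\varphi_j$. The stochastic Fubini theorem applied to (1) gives

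$$
\epsilon=\sum_j\sum_{l=0}^r(-1)^lq_{j,n-l}\int_0^{T'}w_j^{(l)}\,dB_{j,n-l},\qquad\mathbb V[\epsilon]=\mathcal E_{(0,T')}(w), \tag{2}
$$

where derivatives are taken away from the $t_i$.

Conversely, let $\psi$ be a smooth weighting on $(0,T)$, and let $w=g\psi$, extended by zero beyond $T$. The distributions $\mu_j=(-1)^nw_j^{(n)}$ on $(0,\infty)$ form a splitting with $\gamma_{ij}=c_i\psi_j(t_i)$ and horizon $\max_it_i$. Integration by parts shows that it is unbiased and that its associated family is $w$.

*4) The time scale.* Consider unbiased splittings of $\delta_t$ with horizon $t$. Their errors form an affine space. Let $\mathrm{TA}^*(t)$ be the element of least variance in its mean-square closure, and let $V(t)$ be that variance.

This is the error of a linear real-time algorithm. To see this, note that the output weights range over a finite-dimensional space, and that the sum of such a space and the closed span of the measurements is closed. By orthogonality, every error $\epsilon$ in the affine space satisfies

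$$
\mathbb E[(\epsilon-\mathrm{TA}^*(t))^2]=\mathbb V[\epsilon]-V(t). \tag{3}
$$

## IV. Main Results

We begin with two lemmas for a fixed roster. The first is the usual minimax form of the Gauss–Markov theorem.

**Lemma 1.** For every algorithm with horizon $T'$, the quantity $\sup_\theta\mathbb E[\Lambda_T^2]$ is at least the infimum of $\mathbb V[\epsilon]$ over unbiased splittings with that horizon.

*Proof.* Only finitely many components of $\theta$ matter. Write $\mathbb E[\epsilon]=a(\epsilon)^{\mathsf T}\theta$.

Let $\mathcal O$ be the linear space of differences of errors. It contains the measurement increments and the differences between clocks in service at each $t_i$. For any algorithm and any error $\epsilon$, the variable $\Lambda_T-\epsilon$ is therefore a measurable function of the variables in $\mathcal O$.

Give $\theta$ the prior $\mathcal N(0,pI)$. Conditional expectation given $\mathcal O$ is then an orthogonal projection. Hence the Bayes risk, and so also the worst-case risk, is at least

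$$
\rho_p=\inf_\epsilon\big(p|a(\epsilon)|^2+\mathbb V[\epsilon]\big).
$$

An unbiased splitting exists, so $a(\epsilon)\in a(\mathcal O)$ for every $\epsilon$. Fix a linear right inverse of $a$ on the finite-dimensional space $a(\mathcal O)$. It corrects any $\epsilon$ to an unbiased error with standard deviation at most $\mathbb V[\epsilon]^{1/2}+C|a(\epsilon)|$. By the Cauchy–Schwarz inequality, the unbiased infimum is at most $(1+C^2/p)\rho_p$. Let $p\to\infty$. ∎

*Remark 1.* For the target $\delta_t$ and horizon $t$, the value $\rho_p$ is attained by the Kalman filter that gives each incoming clock the covariance $pI$, with the best output weights. In the proof, its correction tends to zero and the corrected variance tends to $V(t)$. By (3), $\mathrm{TA}^*$ is the limit of these filters as $p\to\infty$. It needs no advance notice of failures.

Let $\ell_T$ be the greatest length of a service interval that meets $[0,T]$.

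**Lemma 2.** Suppose that $\ell_T/T\to0$. Divide $(0,1)$ into finitely many intervals $U$ whose endpoints include the $s_i$. Then, uniformly over weightings $\psi$ on $(0,T)$,

$$
R_T\ge(1-o(1))\,T^{2n-2}\sum_U\big(\inf_UG^2\big)N(TU), \tag{4}
$$

$$
\mathcal E_{(0,T)}(g\psi)\le T^{2n-2}\sum_U\big(\sup_UG^2+o(1)\big)\mathcal E_{TU}(\psi). \tag{5}
$$

*Proof.* Let $B\subset(0,T)$ be longer than $\ell_T$, and let $v_j\in H^r(B)$ vanish outside $I_j$. Every $I_j$ meeting $B$ has an endpoint inside $B$, where $v_j$ is flat. Poincaré's inequality gives

$$
\|v_j^{(l-i)}\|_{L^2(B)}\le\ell_T^{\,i}\,\|v_j^{(l)}\|_{L^2(B)},\qquad0\le i\le l\le r. \tag{6}
$$

For smooth $F$, Leibniz's rule then gives

$$
\mathcal E_B(Fv)^{1/2}\le\Big(\sup_B|F|+2^n\max_{1\le i\le n}\ell_T^{\,i}\sup_B|F^{(i)}|\Big)\mathcal E_B(v)^{1/2}. \tag{7}
$$

Taking $B=TU$, $F=g$ and $v=\psi$ proves (5).

Now let $w$ come from an unbiased splitting with any horizon. If $\inf_UG^2>0$, then $w/g$ is a weighting on $TU$. Applying (7) with $F=1/g$ gives

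$$
N(TU)\le(1+o(1))\,T^{2-2n}\big(\inf_UG^2\big)^{-1}\mathcal E_{TU}(w),
$$

uniformly in $w$. Solve for $\mathcal E_{TU}(w)$ and sum over $U$. Then (2) and Lemma 1 give (4). ∎

**Theorem 1.** Let the roster be stationary and ergodic under time shifts, with a finite mean number of clocks in service. Define

$$
D=\sup_{T>0}\ \mathbf E[N(0,T)]/T .
$$

Then $D\in(0,\infty]$, and almost surely $N(0,T)/T\to D$ and

$$
\lim_{T\to\infty}\frac{R_T}{T^{2n-1}}=\lim_{T\to\infty}\frac{\mathbb V\big[\sum_ic_i\mathrm{TA}^*(t_i)\big]}{T^{2n-1}}=D\int_0^1G^2 .
$$

*Proof.* The variables $\sum_{a_j\in[k,k+1)}|I_j|$ are identically distributed in $k$. Their mean equals the mean number of clocks in service. The Borel–Cantelli lemma therefore gives $\ell_T/T\to0$ almost surely. For $T>\ell_T$, inequality (6) and $\sum_j\psi_j=1$ give $N(0,T)>0$. Hence $D>0$.

For $K>0$ and $0\le u<v\le1$, superadditivity gives, for large $T$,

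$$
N(uT,vT)\ge\frac1K\int_{uT}^{vT-K}N(s,s+K)\,ds .
$$

Apply Birkhoff's theorem to bounded truncations of the integrand and take the supremum over $K$. Almost surely, for every interval $U\subset(0,1)$,

$$
\liminf_{T\to\infty}N(TU)/T\ge D|U|. \tag{8}
$$

Insert this in (4) and refine the subdivision. This gives $\liminf R_T/T^{2n-1}\ge D\int G^2$, which completes the proof if $D=\infty$.

Suppose that $D<\infty$. Kingman's theorem [15] states that, for a stationary nonnegative superadditive process with $\sup_k\mathbf E[N(0,k)]/k<\infty$, the ratio $N(0,k)/k$ converges almost surely and in $L^1$. The limit has mean at most $D$ and is at least $D$ by (8), so it equals $D$. Monotonicity extends the convergence to real $T$.

By density on a slightly longer interval, choose a smooth weighting $\psi$ on $(0,T)$ with energy at most $N(0,T+1)+1$. On each piece of a subdivision its energy is at least $N(TU)$. The total is at most $DT+o(T)$, so (8) forces $\mathcal E_{TU}(\psi)/T\to D|U|$. Refining the subdivision in (5) gives

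$$
\limsup_{T\to\infty}\ \mathcal E_{(0,T)}(g\psi)/T^{2n-1}\le D\int_0^1G^2. \tag{9}
$$

Let $\epsilon_i$ be the error of the splitting of $\delta_{t_i}$ obtained from $\psi$. Apply (9) and the lower bound to this single target. They give $\mathbb V[\epsilon_i]-V(t_i)=o(T^{2n-1})$. By (3), $\epsilon_i-\mathrm{TA}^*(t_i)$ has mean square $o(T^{2n-1})$.

Finally, $\sum_ic_i\epsilon_i$ has variance $\mathcal E_{(0,T)}(g\psi)$. Thus the bound (9) holds for the variance of $\sum_ic_i\mathrm{TA}^*(t_i)$, which is at least $R_T$. ∎

*Remark 2.* If $D<\infty$, the best long-term Allan variance for $n=2$ is asymptotic to $D\tau/3$. The best Hadamard variance for $n=3$ is asymptotic to $11D\tau^3/120$.

For $m$ identical clocks that are never replaced, the best choice in (2) is $w_j=g/m$, and the coefficient is $q_n^2/m$. With replacement, $D$ is positive even if $q_n=0$. For an algorithm whose error does not depend on $\theta$, the lower bound holds at every $\theta$.

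From now on the clocks are identical, with levels $q_k$, and occupy $m\ge2$ slots. The clock in slot $i$ is replaced at the points of a set $Z_i$, and no point belongs to all the $Z_i$. Adding the weights within each slot identifies a weighting with functions

$$
W_1,\dots,W_m\in H^r,\qquad\sum_iW_i=1,\qquad W_i\text{ flat on }Z_i .
$$

We write $\|v\|^2=\sum_lq_{n-l}^2\int|v^{(l)}|^2$ for the energy of one function, and $\langle\cdot,\cdot\rangle$ for its inner product.

We first consider scheduled replacement when no clock can serve longer than $L$. Assume that

$$
r\le2,\qquad q_{n-1}^2\ge2q_nq_{n-2}. \tag{10}
$$

The inequality is automatic when $r=1$. Put

$$
S(\omega)=\big(q_n^2+q_{n-1}^2\omega^2+q_{n-2}^2\omega^4\big)^{-1},\qquad h=L/m .
$$

**Lemma 3.** Assume (10) and $q_n=1$. Let $f(\ell)=\sum_{k\in\mathbb Z}S(2\pi k/\ell)$, $f(0)=1$, and $e(\ell)=\ell/f(\ell)$. For $0\le\gamma\le\ell\le L$,

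$$
\Psi(\ell,\gamma):=f(L)^2e(\ell)-\big(f(L)-hf'(h)\big)\ell-m\Big[f(h)^2e(\gamma)-\big(f(h)-hf'(h)\big)\gamma\Big]\ge0 .
$$

*Proof.* By (10), $1/S=(1+\tau_1^2\omega^2)(1+\tau_2^2\omega^2)$ with $\tau_1\ge\tau_2\ge0$ and $\tau_1>0$. By continuity we may assume $\tau_1>\tau_2>0$. Put

$$
x=\frac{\ell}{2\tau_1}<y=\frac{\ell}{2\tau_2},\qquad\nu=\frac{\tau_1^2}{\tau_1^2-\tau_2^2},\qquad\sigma(x)=x\coth x=\sum_{k\in\mathbb Z}\frac{x^2}{x^2+\pi^2k^2}.
$$

Partial fractions give $f=\nu\sigma(x)-(\nu-1)\sigma(y)$. We establish three properties of $f$.

First, $f$ is convex. The series gives $\sigma'(x)\le2x/3$, and so $\sigma'''=2(3\sigma'-2x)/\sinh^2x\le0$. Therefore

$$
f''=\frac{\sigma''(x)-\sigma''(y)}{4(\tau_1^2-\tau_2^2)}\ge0 .
$$

Second, $e$ is concave. Let $\Phi=f^2-f$. The identities $x\sigma'=\sigma-\sigma^2+x^2$ and $\nu x^2=(\nu-1)y^2$ give

$$
f^2(1-e')=\Phi+\ell f'=M^2,\qquad M:=\sqrt{\nu(\nu-1)}\,\big(\sigma(y)-\sigma(x)\big).
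$$

The ratio $M/f$ is an increasing function of $\sigma(y)/\sigma(x)$. The logarithmic derivative of the latter in $\ell$ is $\ell^{-1}(2x/\sinh2x-2y/\sinh2y)>0$. Thus $e'=1-(M/f)^2$ decreases. We also note that $M/\ell$ increases, since its derivative is a positive multiple of $(x/\sinh x)^2-(y/\sinh y)^2$.

Third, $\ell\Phi'\ge\frac23M^2$. With $f_1=f-1$, this is equivalent to

$$
(1+6f_1)\,\ell f_1'\ge2f_1(1+f_1).
$$

Convexity gives $\ell f_1'\ge f_1$, which suffices when $f_1\ge1/4$. Summing $-\omega S'(\omega)\ge2S(1-S)$ over $\omega=2\pi k/\ell$, $k\ne0$, gives $\ell f_1'\ge2f_1(1-f_1)$, which suffices when $f_1\le1/4$. Integrating the third property and using the monotonicity of $M/\ell$, we obtain

$$
\Phi(L)-\Phi(h)\ge\tfrac13(m^2-1)M(h)^2\ge(m-1)M(h)^2. \tag{11}
$$

The square bracket in $\Psi$ is concave in $\gamma$, with maximum $h^2f'(h)$ at $\gamma=h$. If $0<\ell\le h$, it follows that $\Psi(\ell,\gamma)\ge\Psi(\ell,\ell)$. The ratio $\Psi(\ell,\ell)/\ell$ is affine in $1/f(\ell)\in[1/f(h),1]$. Its values at the two ends of this range are

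$$
\frac{f(L)}{f(h)}\big(f(L)-f(h)\big)-(L-h)f'(h)\qquad\text{and}\qquad\Phi(L)-\Phi(h)-(m-1)M(h)^2 .
$$

They are nonnegative by convexity and by (11), respectively.

If $h\le\ell\le L$, then $\Psi(\ell,\gamma)\ge\Psi(\ell,h)$. The latter is concave in $\ell$, nonnegative at $h$, and zero at $L$. ∎

**Theorem 2.** Assume (10). Every stationary ergodic roster of identical clocks with $m\ge2$ slots and service lives at most $L$ satisfies

$$
D\ge D^*:=\frac1m\Bigg[q_n^2+\Bigg(\sum_{k\in\mathbb Z\setminus m\mathbb Z}S(2\pi k/L)\Bigg)^{-1}\Bigg]. \tag{12}
$$

Equality holds for the staggered roster $Z_i=ih+L\mathbb Z$, made stationary by a uniform random shift.

*Proof.* Suppose first that $q_n>0$, and normalize $q_n=1$.

For an interval $I$ of length $\ell$, let $u_I$ minimize the energy in $1+H_0^r(I)$. Then $u_I$ is orthogonal to $H_0^r(I)$, so $\|u_I\|^2=\langle1,u_I\rangle$.

This value equals $e(\ell)$. Indeed, Fourier series and the Cauchy–Schwarz inequality show that the least energy per period of an $\ell$-periodic $u$ with $u(0)=1$ is $\ell/f(\ell)$. The minimizer is even, so $u'(0)=0$ when $r=2$. It therefore equals $u_I$ on $I=(0,\ell)$.

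Let $u_i$ equal $u_I$ on each service interval $I$ of slot $i$, and put $\bar u=\frac1m\sum_{i=1}^mu_i$. Define $u_0$ in the same way on the *gaps*, the intervals between consecutive points of $\bigcup_iZ_i$. With norms taken on $(0,T)$, the ergodic theorem gives positive constants $A$ and $A_0$ such that

$$
\sum_{i=1}^m\|u_i\|^2=mAT+o(T),\qquad\langle1,\bar u\rangle=AT+o(T),\qquad\|u_0\|^2=A_0T+o(T).
$$

Put $\Delta=1/A-1/A_0$.

On each gap, $\bar u$ is orthogonal to $H^r_0$. Hence $\langle u_0,\bar u\rangle=AT+o(T)$, and the Cauchy–Schwarz inequality gives $\|\bar u\|^2\ge A^2T/A_0+o(T)$. Therefore

$$
\sum_{i=1}^m\|u_i-\bar u\|^2\le mA^2\Delta\,T+o(T). \tag{13}
$$

We may assume $D<\infty$. Let $W$ be an optimal weighting on $(0,T)$, and put $v_i=W_i-1/m$. Then $\sum_iv_i=0$ and $\sum_i\|v_i\|^2=(D-1/m)T+o(T)$.

Complete service intervals contribute nothing to $\langle W_i,u_i\rangle$, and the two boundary intervals contribute $O(\sqrt T)$. Thus

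$$
\sum_i\langle v_i,u_i-\bar u\rangle=\sum_i\langle v_i,u_i\rangle=-AT+o(T).
$$

By (13) and the Cauchy–Schwarz inequality, $\Delta>0$ and

$$
D\ge\frac1m\Big(1+\frac1\Delta\Big). \tag{14}
$$

It remains to bound $\Delta$. Pair each clock with the gap that begins when it enters. If several clocks enter together, give all but one a gap of length zero. The service length $\ell$ and the gap length $\gamma$ of each pair satisfy $\gamma\le\ell\le L$. Sum Lemma 3 over the clocks entering in $(0,T)$, divide by $mT$, and let $T\to\infty$. This gives

$$
f(L)^2A-f(h)^2A_0\ge f(L)-f(h).
$$

Since $1/A=1/A_0+\Delta$, the Cauchy–Schwarz inequality also gives

$$
f(L)^2A\le f(h)^2A_0+\big(f(L)-f(h)\big)^2/\Delta .
$$

Hence $\Delta\le f(L)-f(h)$. This difference is the sum in (12), so (14) proves the lower bound.

For the staggered roster, $A=1/f(L)$ and $A_0=1/f(h)$. The function $\bar u$ is $h$-periodic and even about each replacement time. When $r=2$, its derivative therefore vanishes at these times. It follows that $\bar u$ is a multiple of $u_0$, namely $(A/A_0)u_0$, and that (13) is an equality. The functions

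$$
W_i=\frac1m-\frac{u_i-\bar u}{mA\Delta}
$$

sum to one, are flat on $Z_i$, and have total energy $(1+1/\Delta)/m=D^*$ per unit time.

If $q_n=0$, replace $(q_n,q_{n-1})$ by $(\eta^3,q_{n-1}+\eta)$, which satisfies (10) for small $\eta>0$. By (6), this changes $D$ by a factor $1+O(\eta)$. Letting $\eta\to0$ completes the proof. ∎

*Remark 3.* For second-order clocks without measurement noise, (12) becomes

$$
D^*=\frac{q_2^2}{m}+\frac{2q_1q_2}{L\Big(m\coth\frac{q_2L}{2q_1}-\coth\frac{q_2L}{2mq_1}\Big)}. \tag{15}
$$

With white frequency noise alone, $D^*=12q_1^2/\big(L^2(m-m^{-1})\big)$ for $n=2$, and $D^*=720q_1^2/\big(L^4(m-m^{-3})\big)$ for $n=3$.

We next let the clocks fail at random. Define

$$
J(\ell)=\sup\Big\{\Big(\int_0^\ell v\Big)^2\Big/\|v\|^2:\ 0\ne v\in H_0^r(0,\ell)\Big\}.
$$

**Theorem 3.** Let the clocks be identical, and let $Z_1,\dots,Z_m$, $m\ge2$, be independent stationary renewal processes. Suppose their common lifetime $\xi>0$ is nonlattice with finite mean $L$. Then:

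1. $D<\infty$ if and only if $m\ge2r+1$.
2. $mD\ge L/\mathbf E[J(\xi)]$, and $mD\to L/\mathbf E[J(\xi)]$ as $m\to\infty$, where $L/\infty=0$.

*Proof.* A stationary nonlattice renewal process is mixing [16]. Hence the roster is ergodic and Theorem 1 applies.

Put $d_i(t)=\operatorname{dist}(t,Z_i)$ and $d=\max_id_i$. As $x\to0$,

$$
\mathbf P(d(0)\le x)=\big(\mathbf E[\min(\xi,2x)]/L\big)^m\sim(2x/L)^m .
$$

Thus $\mathbf E[d(0)^{-2r}]$ is finite exactly when $m>2r$.

For sufficiency in part 1, put $\rho_i(t)=(t-a)(b-t)/(b-a)$ on each service interval $(a,b)$ of slot $i$. Then $\rho_i\ge d_i/2$ and $|\rho_i^{(l)}|\le d_i^{1-l}$. Consequently $|(\rho_i^r)^{(l)}|\le Cd_i^{r-l}$ for $l\le r$. We obtain a stationary weighting on the whole line,

$$
\chi_i=\rho_i^r\Big/\sum_k\rho_k^r,\qquad|\chi_i^{(l)}|\le Cd^{-l}\quad(0\le l\le r). \tag{16}
$$

It follows that $D\le C(1+\mathbf E[d(0)^{-2r}])$.

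For necessity we use Hardy's inequality: $\int_0^yv^2t^{-2r}dt\le4^r\int_0^y|v^{(r)}|^2dt$ if $v$ is flat at $0$. Let $W$ be a weighting on $(-1,2)$. Apply the inequality to $W_i$ on each side of each point of $Z_i\cap(-1,2)$, up to the midpoint of the service interval or the end of $(-1,2)$. Since $\sum_iW_i^2\ge1/m$,

$$
\frac1m\int_0^1\mathbf 1_{\{d<1\}}d^{-2r}\le\sum_i\int_0^1\mathbf 1_{\{d<1\}}W_i^2d_i^{-2r}\le C\,\mathcal E_{(-1,2)}(W).
$$

If $m\le2r$, this gives $\mathbf E[N(-1,2)]=\infty$, so $D=\infty$.

For the inequality in part 2, we may assume that $D$ and $\mathbf E[J(\xi)]$ are finite. Let $\psi$ be an optimal weighting on $(0,T)$. Take a smooth $F$ with $0\le F\le1$ and compact support in $(0,1)$, and put $F_T(t)=F(t/T)$. For large $T$, every nonzero $F_T\psi_j$ lies in $H_0^r(I_j)$ with $I_j\subset(0,T)$. By the Cauchy–Schwarz inequality and (7),

$$
\Big(T\int F\Big)^2=\Big(\sum_j\int F_T\psi_j\Big)^2\le(1+o(1))\,N(0,T)\sum_{I_j\subset(0,T)}J(|I_j|).
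$$

Divide by $T^2$ and let $T\to\infty$. This gives $(\int F)^2\le Dm\,\mathbf E[J(\xi)]/L$. Now let $\int F\to1$.

For the limit, let $v_\ell\in H_0^r(0,\ell)$ be the Riesz representer of the integral, so that $\|v_\ell\|^2=\int v_\ell=J(\ell)$. Fix a large $\ell_0$ and an integer $K\ge1$, and put

$$
\bar J=\mathbf E[J(\xi)\mathbf 1_{\{\xi\le\ell_0\}}]/L,\qquad m_1=m-K(2r+1).
$$

In the first $m_1$ slots, let $W_i$ be a translate of $v_\ell/(m_1\bar J)$ on each service interval of length $\ell\le\ell_0$, and zero elsewhere. These slots have total mean energy $1/(m_1\bar J)$ per unit time.

The residual $Y=1-\sum_{i\le m_1}W_i$ and its first $r$ derivatives have mean zero. By independence, their variances are $O(1/m_1)$.

Divide the other slots into $K$ groups of size $2r+1$. In each group put $W_i=Y\chi_i/K$, where $\chi$ is that group's weighting (16). This completes a stationary weighting. Since $Y$ is independent of the groups, their total mean energy per unit time is $O(1/(Km_1))$. Therefore $\limsup_m mD\le1/\bar J+O(1/K)$. Let $K\to\infty$ and then $\ell_0\to\infty$. ∎

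Below the threshold, the error is dominated by rare occasions on which all slots are replaced in quick succession. For distinct times $z=(z_1,\dots,z_m)$, define the cost of such an occasion by

$$
Q(z)=\min\Big\{q_{n-r}^2\sum_i\int_{\min z}^{\max z}|W_i^{(r)}|^2:\ \sum_iW_i=1,\ W_i\text{ flat at }z_i\Big\}.
$$

Put

$$
\alpha=\frac{m-1}{2r-1},\qquad\kappa=L^{-m}\operatorname{vol}\big\{(z_2,\dots,z_m)\in\mathbb R^{m-1}:Q(0,z_2,\dots,z_m)>1\big\}.
$$

**Theorem 4.** In Theorem 3, let the lifetimes be exponential and let $2\le m\le2r$. Take $\Lambda_T=\mathrm{TA}(T)$, so that $G(s)=(1-s)^{n-1}/(n-1)!$ on $(0,1)$. Then $0<\kappa<\infty$, and the following limits hold both for $V(T)$ and with $R_T$ in its place.

1. If $m=2r$, then $V(T)/(T^{2n-1}\log T)\to\kappa\int_0^1G^2$ in probability.
2. If $m<2r$, then $V(T)/T^{2n-2+1/\alpha}$ converges in distribution to the positive stable law with Laplace transform $\exp(-\kappa's^\alpha)$, where $\kappa'=\kappa\,\Gamma(1-\alpha)\int_0^1G^{2\alpha}$.

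In the second case, under the joint law of roster and noise, $\mathrm{TA}^*(T)/T^{n-1+1/(2\alpha)}$ converges to the symmetric stable law with characteristic function $\exp(-2^{-\alpha}\kappa'|u|^{2\alpha})$.

*Proof.* Let $\lambda_T=T\log T$ in the first case and $\lambda_T=T^{1/\alpha}$ in the second. Write $a$ for the diameter of a tuple $z$. The function $Q$ is translation invariant and homogeneous of degree $1-2r$, and

$$
C^{-1}a^{1-2r}\le Q(z)\le Ca^{1-2r}. \tag{17}
$$

The lower bound follows from Poincaré's inequality and $\sum_iW_i^2\ge1/m$. The upper bound follows by moving the whole weight smoothly between the two extreme slots. In particular, $0<\kappa<\infty$.

*Step 1: independent costs.* For $z\in Z_1\times\dots\times Z_m$, let $O_k(z)$ be the open interval with center $\min z$ and radius $k\sqrt a$. Call $z$ a *cluster* if $O_7(z)$ lies in a cell $(k,k+1)$, $k\in\mathbb Z$, and contains no replacement times other than those of $z$.

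Distinct clusters have disjoint intervals $O_3$. Otherwise the one with the smaller diameter would lie inside $O_7$ of the other.

Let $X_k$ be the sum of $Q(z)$ over the clusters in $(k,k+1)$. The $X_k$ are independent and identically distributed, and $N(k,k+1)\ge X_k$. We claim that

$$
\mathbf P(X_0>x)\sim\kappa x^{-\alpha}\qquad(x\to\infty). \tag{18}
$$

By (17), $Q(z)>x$ forces $a\le Cx^{-1/(2r-1)}$. The cluster conditions therefore exclude a vanishing fraction of such tuples. The Mecke formula for Poisson processes [16] and the homogeneity of $Q$ show that the mean number of clusters in a cell with $Q>x$ is asymptotic to $\kappa x^{-\alpha}$.

Distinct clusters share no point, so the mean number of pairs of such clusters is at most $\kappa^2x^{-2\alpha}$. The largest cost in a cell thus has the tail (18).

The other costs can add up to more than $x^{0.9}$ only if the cell has more than $x^{0.1}$ replacements, or has two clusters of cost greater than $x^{0.8}$. Both events have probability $o(x^{-\alpha})$. This proves (18).

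*Step 2: a matching weighting.* For each cluster, take the minimizer $W^z$ in the definition of $Q(z)$. Extend it on both sides by its Taylor polynomials of degree $r-1$. Its components still sum to one.

By (17) and flatness, its derivatives of order $l<r$ are at most $Ca^{-l}$ on $[\min z,\max z]$. They are therefore at most $Ca^{-(r-1+l)/2}$ on $O_3(z)$.

Choose a cutoff $\zeta$ that equals one on $O_2(z)$, is supported in $O_3(z)$, and satisfies $|\zeta^{(l)}|\le Ca^{-l/2}$. With $\chi$ as in (16), define

$$
W=\zeta W^z+(1-\zeta)\chi\quad\text{on each }O_3(z),\qquad W=\chi\quad\text{elsewhere}.
$$

This is a weighting on the line.

On $O_3(z)\setminus O_2(z)$ we have $d\ge\sqrt a$. Hence $|W_i^{(l)}|\le Ca^{-(r-1+l)/2}$ throughout $O_3(z)$ for $l\le r$, except for $l=r$ on $[\min z,\max z]$. That exception contributes exactly $Q(z)$ to the energy. By (17), for every $\eta>0$,

$$
\mathcal E_{O_3(z)}(W)\le Q(z)+Ca^{3/2-2r}\le(1+\eta)Q(z)+C_\eta. \tag{19}
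$$

*Step 3: the remaining energy.* Call a time *uncovered* if it lies in no interval $O_3$ of a cluster. Let $t$ be uniform on a cell and let $x\le1$. Suppose that $t$ is uncovered and $d(t)\le x$.

The points of the $Z_i$ nearest to $t$ form a tuple $z$ of diameter $a\le2x$. If $t\notin O_3(z)$, then $a\le x^2$, and this event has probability at most $Cx^{2m-1}$. Otherwise $z$ is not a cluster, so an integer or a further replacement lies within $11\sqrt x$ of $t$. This event has probability at most $Cx^{m+1/2}$. Since $m\ge2$,

$$
\mathbf P(t\text{ uncovered},\ d(t)\le x)\le Cx^{m+1/2}. \tag{20}
$$

Put $x_T=T^{-1/(m-1)}/\log T$. The mean number of tuples in $(-1,T+2)$ with diameter at most $2x_T$ is $O(Tx_T^{m-1})=o(1)$. Hence $d\ge x_T$ throughout $(0,T+1)$ with probability tending to one.

By (16) and (20), the mean energy of $W$ on the uncovered times in $(0,T+1)$ with $d\ge x_T$ is at most

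$$
CT\big(1+x_T^{m+1/2-2r}\big)=o(\lambda_T). \tag{21}
$$

*Step 4: the limit.* We use the classical limit theorems for independent nonnegative variables with the tail (18) [17]. For an interval $U\subset(0,1)$, the sum $\lambda_T^{-1}\sum_{k\in TU}X_k$ converges in probability to $\kappa|U|$ if $\alpha=1$. If $\alpha<1$, it converges in distribution, with limiting Laplace transform $\exp(-\kappa\Gamma(1-\alpha)|U|s^\alpha)$. Sums over disjoint intervals are independent.

The mean number of clusters in $(0,T+1)$ is $O(T)=o(\lambda_T)$. Superadditivity, (19) and (21) therefore show that both $N(TU)$ and $\mathcal E_{TU}(W)$ differ from $\sum_{k\in TU}X_k$ by $o(\lambda_T)$ in probability.

For each $T$, density of smooth weightings gives $R_T\le V(T)\le\mathcal E_{(0,T)}(gW)$ almost surely. Divide by $T^{2n-2}\lambda_T$ and apply Lemma 2. Up to terms that vanish in probability, $R_T$ and $V(T)$ so normalized lie between two combinations of the sums above, with coefficients $\inf_UG^2$ and $\sup_UG^2$.

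The limit laws of both combinations tend to the stated law as the subdivision is refined. The last assertion follows because $\mathrm{TA}^*(T)$ has law $\mathcal N(0,V(T))$ given the roster. ∎

## V. Numerical Examples

The figures below are evaluations of the formulas above. No simulation is involved.

*1) Case 1.* Take the third-order ensemble of [3], with $m=5$ and

$$
q_1^2=2.9394\times10^{-10},\qquad q_2^2=1.1785\times10^{-16},\qquad q_3^2=4.5574\times10^{-35}.
$$

Omit the measurement noise. Then $r=2$ and (10) holds.

Without replacement, the long-term coefficient is $q_3^2/5\approx9.1\times10^{-36}$. With service lives of at most ten years, (12) gives $D^*\approx3.0\times10^{-33}$. Even with the best schedule and the best algorithm, the long-term Hadamard variance is about 326 times that of the fixed ensemble.

Under independent exponential failures, five such clocks are exactly the number required by Theorem 3. With four, $V(T)$ has order $T^5\log T$. With three it has order $T^{11/2}$, and with two it has order $T^7$. Any positive measurement noise makes $r=3$ and raises the required number to seven.

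*2) Case 2.* Take ten copies of the first second-order clock in [4, Table 1], with $q_1=1.700\times10^{-10}$, $q_2=1.507\times10^{-13}$ and no measurement noise. For $L$ equal to ten years, (15) exceeds $q_2^2/m$ by a relative amount of about $8\times10^{-6}$. These clocks can be calibrated in a time of order $q_1/q_2\approx10^3$ seconds, so scheduled replacement costs almost nothing.

*3) Discussion.* Scheduled replacement is costly when the highest state component varies so little that calibrating it takes a large part of a service life. The anomalous growth in Theorem 4 has a different cause, namely rare clusters of failures, and may take many lifetimes to appear.

The results concern continuous comparisons and times much longer than a service life. They do not cover flicker noise, external calibration after time zero, or prior information on incoming clocks. The optimal schedule remains open when (10) fails.

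## VI. Conclusion

For Gaussian clocks that enter with unknown states under a stationary ergodic roster of finite mean size, the best long-term stability is determined by the least energy of a partition of unity. The diffuse Kalman filter attains this limit in real time, so nonlinear processing and future data cannot improve its leading term.

The limit can still be improved through the roster. For identical clocks with bounded service life satisfying (10), even staggering is optimal. Under independent nonlattice renewal failures, the usual growth rate is retained exactly when at least $2r+1$ clocks are kept in service.

## References

[1] L. Galleani and P. Tavella, "Time and the Kalman filter," *IEEE Control Syst. Mag.*, vol. 30, no. 2, 2010.

[2] C. Zucca and P. Tavella, "The clock model and its relationship with the Allan and related variances," *IEEE Trans. Ultrason. Ferroelectr. Freq. Control*, vol. 52, no. 2, 2005.

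[3] Y. Yan, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki, "Structured Kalman filter for time scale generation in atomic clock ensembles," arXiv:2305.05894, 2023.

[4] T. Ishizaki, T. Kawaguchi, Y. Yano, and Y. Hanado, "Explicit ensemble mean clock synchronization for optimal atomic time scale generation," arXiv:2504.15540, 2025.

[5] P. Dey, T. Kawaguchi, Y. Yano, Y. Hanado, and T. Ishizaki, "Explicit ensemble mean synchronization for time scale generation with mixed atomic clock ensembles," arXiv:2605.24419, 2026.

[6] M. Weiss and T. Weissert, "AT2, a new time scale algorithm: AT1 plus frequency variance," *Metrologia*, vol. 28, 1991.

[7] B. Guinot, "Some properties of algorithms for atomic time scales," *Metrologia*, vol. 24, 1987.

[8] E. C. Weatherhead et al., "How long do satellites need to overlap? Evaluation of climate data stability from overlapping satellite records," *Atmos. Chem. Phys.*, vol. 17, pp. 15069–15093, 2017.

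[9] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," arXiv:2004.06533, 2020.

[10] P. de Jong, "The diffuse Kalman filter," *Ann. Statist.*, vol. 19, 1991.

[11] G. Dal Maso and L. Modica, "Nonlinear stochastic homogenization and ergodic theory," *J. Reine Angew. Math.*, vol. 368, 1986.

[12] H. L. Cox, "The elasticity and strength of paper and other fibrous materials," *Br. J. Appl. Phys.*, vol. 3, 1952.

[13] V. P. Motornyi, "On the best quadrature formula of the form $\sum_{k=1}^np_kf(x_k)$ for some classes of differentiable periodic functions," *Math. USSR-Izv.*, vol. 8, 1974.

[14] K. Kawazu and H. Kesten, "On birth and death processes in symmetric random environment," *J. Stat. Phys.*, vol. 37, 1984.

[15] J. F. C. Kingman, "Subadditive ergodic theory," *Ann. Probab.*, vol. 1, 1973.

[16] D. J. Daley and D. Vere-Jones, *An Introduction to the Theory of Point Processes*, vol. II, 2nd ed. Springer, 2008, chs. 12–13.

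[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971, secs. VII.7 and XIII.6.
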